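# Compounding Selection and Minimax Limits of Estimation in Graphical Models of Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much data is needed to estimate a bounded mean in a missing data DAG whose target law is identified. There are $K$ binary variables with an unrestricted joint law, and every propensity score lies in $[\sigma,1-\sigma]$, where $\sigma\le 1/4$. If the scores are known, inverse weighting has variance at most $\sigma^{-K}/n$. We show that the exponent $K$ remains minimax with unknown scores on every graph identified by the intervention trees of Guo and Nabi (2026). It cannot be retained on the colluder-free graphs, which odds ratio methods identify. If each missingness indicator has at most $d$ indicator parents, $1\le d\le K-2$, the worst minimax exponent on these graphs lies between $(d+1)(K-d-1)$ and $(d+1)K$. Without a degree bound it has order $K^2$. Even with all scores in $[1/4,3/4]$, estimating the mean of one variable to a fixed accuracy can require $\exp\{\Omega(K^2/\log K)\}$ observations. We also construct tree-identified graphs on which the recursive weighting estimator of Guo and Nabi, with saturated propensity models, has a variance exponent of at least $K^2/24-O(K)$, although $K$ is attainable.

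*Keywords:* Missing not at random, missing data DAGs, positivity, no self-censoring, inverse probability weighting, sample complexity.

## 1 Introduction

When data are missing not at random (Rubin, 1976), inference rests on assumptions about why values go unrecorded. Missing data DAGs express such assumptions as a factorization of the missingness mechanism (Mohan et al., 2013). An identification argument then shows that the observed data law determines the target law. A positivity condition is added to make the resulting functional estimable.

One family of identification arguments intervenes on missingness indicators (Bhattacharya et al., 2019). Guo and Nabi (2026) organize these interventions into trees and derive asymptotically normal estimators by recursive weighting. A second family uses odds ratios. It identifies the no self-censoring model (Shpitser, 2016; Sadinle and Reiter, 2017), and with it every DAG that has neither self-censoring edges nor colluders (Nabi et al., 2020). Malinsky et al. (2022) develop semiparametric inference in that model. Neither family covers the other, and Guo and Nabi ask whether they can be combined.

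These works do not quantify how the variance grows with the number of variables. The closest quantitative results we know concern other problems. Schulman and Srivastava (2016) construct hidden-variable causal models whose identified effects are very sensitive to relative errors in the observed law. Gordon et al. (2021) bound such condition numbers from above, and Bellot (2026) also studies instability in causal estimation. Ma et al. (2024) give minimax bounds under contaminations of missingness completely at random. For colluder-free DAGs with scores in $[\sigma,1-\sigma]$, we know of no earlier lower bound beyond the elementary one of order $\sigma^{-K}$, which reflects the scarcity of complete cases.

In this paper we show that the two families have very different statistical costs. The table gives the exponent $e$ for which the worst-case variance scales as $\sigma^{-e}/n$ when $\sigma\to0$. All entries concern binary variables with scores in $[\sigma,1-\sigma]$.

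| Graph | Estimator | Exponent |
|---|---|---|
| Any tree-identified graph | Minimax | Exactly $K$ |
| Worst colluder-free graph of in-degree at most $d$, $1\le d\le K-2$ | Minimax | Between $(d+1)(K-d-1)$ and $(d+1)K$ |
| Worst colluder-free graph, $K\ge4$ | Minimax | Between $\lfloor K^2/4\rfloor$ and $K^2$ |
| An explicit family of tree-identified graphs | Recursive weighting with saturated models | At least $K^2/24-2K/3$ |

Our main contribution is the lower bound for colluder-free graphs. A single block of indicators amplifies an error at each of many stages of identification. As a result, a population mean depends on an event far rarer than a complete case. The bound holds for every estimator, so it limits any extension of the tree algorithm that covers the odds ratio graphs.

Section 2 fixes notation, and Section 3 illustrates the amplification in a small example. Section 4 states the minimax bounds, Section 5 treats recursive weighting, and Section 6 discusses limitations. The appendix contains the proofs.

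## 2 Problem Setup and Notation

Let $X\in\{0,1\}^K$ have an arbitrary *target law* $p$. The indicator $R_k$ equals one when $X_k$ is recorded. We observe $n$ independent copies of $R$ and the recorded coordinates of $X$, and we write $P$ for this *observed data law*. For an index set $B$, the expressions $R_B=1$ and $R_B=0$ refer to all indicators in $B$.

A missing data DAG (mDAG) $\mathcal G$ gives each $R_k$ a parent set $\mathrm{pa}(R_k)\subseteq X\cup R$ and requires
$$p(R\mid X)=\prod_k p(R_k\mid \mathrm{pa}(R_k)).$$
The *propensity score* of $R_k$ is $\pi_k=p(R_k=1\mid\mathrm{pa}(R_k))$.

Throughout, $0<\sigma\le1/4$. The model $\mathcal M(\mathcal G,\sigma)$ consists of the full laws $p(X,R)$ of this form with all scores in $[\sigma,1-\sigma]$. In particular,
$$p(R=r\mid X=x)\ge\sigma^K\qquad\text{for all }x,r.\tag{1}$$
Guo and Nabi bound the scores only from below. Our lower bounds carry over to that larger model, whereas our upper bounds use (1).

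For $h:\{0,1\}^K\to[0,1]$, let $\theta=\mathbb E\,h(X)$. Define the *minimax variance* and the *positivity exponent* by
$$V(\mathcal G,\sigma)=\sup_h\ \sup_{n\ge1}\ n\,\inf_{\hat\theta}\ \sup_{\mathcal M(\mathcal G,\sigma)}\mathbb E(\hat\theta-\theta)^2,\qquad e(\mathcal G)=\limsup_{\sigma\downarrow0}\frac{\log V(\mathcal G,\sigma)}{\log(1/\sigma)}.$$
If the mechanism is known, the sample average of $\mathbb I(R=1)h(X)/p(R=1\mid X)$ is unbiased and has variance at most $\sigma^{-K}/n$. This is our benchmark.

**Colluder-free graphs.** We call $\mathcal G$ *colluder-free* if it has no edge $X_k\to R_k$ and no structure $X_j\to R_k\leftarrow R_j$. Its *in-degree* is the largest number of indicators among the parents of any $R_k$. Parents in $X$ are not counted.

**Tree-identified graphs.** An *intervention tree* for $R_k$ consists of a set $\mathcal T_k$ of proper descendants of $R_k$, together with an intervention tree for each member of $\mathcal T_k$. As in Guo and Nabi (2026), define recursively
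$$\mathcal S^x_k=\{R_j:X_j\in\mathrm{pa}(R_k)\},\qquad \widetilde{\mathcal S}_k=\mathcal S_k^x\cup\bigcup_{R_i\in\mathcal T_k}\mathcal S_i,$$
$$\mathcal S_k^r=\widetilde{\mathcal S}_k\cap\mathrm{pa}(R_k),\qquad \mathcal S_k=\mathcal S^x_k\cup\mathcal S^r_k.$$
The tree is *valid* if its subtrees are valid and, after the edges into $\mathcal T_k$ are deleted, the pre-selection set $\widetilde{\mathcal S}_k$ contains neither $R_k$ nor a descendant of $R_k$. This is their identification criterion read as a d-separation. We call $\mathcal G$ *tree-identified* if every indicator has a valid tree, whether or not a particular search finds it.

## 3 Building Blocks for the Lower Bound

The construction uses a block $C$ of $m$ variables in two ways. First, the parity $\xi=\bigoplus_{c\in C}X_c$ of independent fair bits is invisible unless $R_C=1$. Parities are a standard device in non-identification proofs (Shpitser and Pearl, 2006). Second, lowering every score in $C$ from $1-\sigma$ to $\sigma$ multiplies the probability of $R_C=1$ by
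$$\delta=\{\sigma/(1-\sigma)\}^m.\tag{2}$$
With a known mechanism, this selection costs a factor $\delta^{-1}$ once. In the following example it costs that factor twice.

**Example 1 (Two stages of selection).** Let $K=m+2$. Take the edges $X_2\to R_1\to R_2$. For each $c\in C$, add $X_c\to R_1$, $X_c\to R_2$ and $X_1\to R_c\leftarrow R_2$. This graph is colluder-free and has in-degree one. For $m=1$ it is a relabeling, with one extra edge, of the graph that Guo and Nabi use to show that their algorithm is incomplete (their Figure E.2(a)).

Start from a law in which $X_1=X_2$, with odds $\delta$ of equaling one, and $X_C,R_1,R_2$ are independent fair bits. Let $\pi_c=\sigma$ if $X_1=R_2$, and $\pi_c=1-\sigma$ otherwise. For $\eta\in\{0,1\}$, multiply the probabilities on the event $\{\xi=\eta,R_1=0\}$ by the factors below, and renormalize.

| | $R_2=1$ | $R_2=0$ |
|---|---|---|
| $X_1=X_2=1$ (rare) | $5/3$ | $5/4$ |
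| $X_1=X_2=0$ (common) | $1$ | $3/4$ |

The two entries have the same ratio in both rows. Hence $R_2$ acquires no dependence on $X_1$ or $X_2$, and both laws factorize according to the graph. Their values of $\mathbb E\xi$ differ by an amount that tends to $1/31$ as $\delta\to0$.

Only records with $R_1=0$ and $R_C=1$ can distinguish the two laws. If also $R_2=0$, the two rows are merged and their changes cancel, because $\delta\cdot1\cdot\tfrac14-1\cdot\delta\cdot\tfrac14=0$. Only the upper left entry remains, and it is seen with probability $O(\delta^2)$. The exponent is therefore at least $2(K-2)$.

## 4 Minimax Bounds

### 4.1 Colluder-free graphs

We now extend Example 1 to $L$ stages. Fix integers $a\in\{1,2\}$, $b\ge1$, $L\ge2$ and $m\ge1$. Split the $K=a+(L-1)b+m$ indices into consecutive blocks $B_1,\dots,B_L,C$, with $|B_1|=a$, $|B_t|=b$ for $t\ge2$, and $|C|=m$. The graph $\mathcal G_{a,b,L,m}$ has
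$$\mathrm{pa}(R_i)=\{R_j:j<i\}\cup X_{B_{t+1}\cup\dots\cup B_L}\cup X_C\qquad(i\in B_t),$$
$$\mathrm{pa}(R_c)=\{X_1\}\cup R_{B_2\cup\dots\cup B_L}\qquad(c\in C).$$
It is acyclic and colluder-free. When $a=b=1$ its in-degree is $L-1$. Given $X_C$, the blocks $B_t$ follow a submodel of the permutation model of Robins (1997).

**Theorem 1 (Nearly indistinguishable laws).** *Suppose that $\delta$ in (2) is at most $1/(32L^2)$. Then $\mathcal M(\mathcal G_{a,b,L,m},\sigma)$ contains laws $p^0,p^1$, with observed data laws $P^0,P^1$, such that*
$$\mathrm{TV}(P^0,P^1)\le(4L\delta)^L,\qquad |p^1(\xi=1)-p^0(\xi=1)|\ge\frac{(1-2^{-b})^{L-1}}{120}.$$
*If $a=2$, then $\xi=X_2$ almost surely under both laws.*

Each of the $L$ stages thus contributes a factor $\delta$. The next theorem shows that in-degree $d$ allows no more than $d+1$ stages.

**Theorem 2 (Minimax variance without colluders).**

*(i) Let $1\le d\le K-2$, $L=d+1$ and $m=K-L$. If $\delta\le1/(32L^2)$, then*
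$$V(\mathcal G_{1,1,L,m},\sigma)\ \ge\ 2^{-17}(16L)^{-L}\Big(\frac{1-\sigma}{\sigma}\Big)^{(d+1)(K-d-1)}.$$

*(ii) Every colluder-free mDAG with in-degree at most $d$ satisfies*
$$V(\mathcal G,\sigma)\ \le\ 4\cdot54^K\{3^{d+1}(d+1)!\}^2\,\sigma^{-(d+1)K}.$$

For $1\le d=o(K)$, the worst exponent is therefore $(1+o(1))(d+1)K$. For $K\ge4$, take $L=\lfloor K/2\rfloor$ in (i) and $d=K-1$ in (ii). This gives
$$\lfloor K^2/4\rfloor\ \le\ \max_{\mathcal G\text{ colluder-free}}e(\mathcal G)\ \le\ K^2.$$
The same choices show that, for every fixed $\sigma\le1/4$, the worst minimax variance is $\exp\{\Theta(K^2)\}$.

Blocks of logarithmic size keep the gap in Theorem 1 bounded away from zero.

**Corollary 3 (One mean at fixed accuracy).** *For all sufficiently large $K$ there is a colluder-free mDAG $\mathcal G$ on $K$ binary variables with the following property. If*
$$n\le\{(1-\sigma)/\sigma\}^{K^2/(5\log_2K)},$$
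*then every estimator of $\mathbb E X_2$ errs by more than $1/500$ with probability at least $1/4$ under some law in $\mathcal M(\mathcal G,\sigma)$.*

At $\sigma=1/4$, a known mechanism makes $O(4^K)$ observations sufficient. An unknown but identified mechanism can make $3^{K^2/(5\log_2K)}$ insufficient.

These lower bounds do not depend on empty cells in the target law. Mixing each target law with a small enough multiple of the uniform law, while keeping its mechanism, changes both quantities in Theorem 1 arbitrarily little.

### 4.2 Tree-identified graphs

On tree-identified graphs, the best estimator pays for selection only once.

**Theorem 4 (Minimax variance with intervention trees).** *Every tree-identified mDAG, with or without colluders, satisfies*
$$\tfrac1{32}\,\sigma^{-K}\ \le\ V(\mathcal G,\sigma)\ \le\ 4\cdot27^K\sigma^{-K}.$$
*In particular, $e(\mathcal G)=K$.*

The upper bounds in Theorems 2 and 4 are attained by the law in the model whose observed data law is closest to the empirical law in Hellinger distance.

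The proof of Theorem 4 modifies the ratio formula of Guo and Nabi (2026). Their formula conditions on the parents of $R_k$. Ours also conditions on every variable that the tree requires to be observed. The value $p(x)$ is then computed only from probabilities $P(X_B=x_B,R=r)$ at that same $x$, so an error in a rare cell cannot pass undiminished to a common one.

## 5 Estimation by Recursive Weighting

Guo and Nabi fit the scores in reverse topological order by solving
$$P_n\Big[\mathbb I(\widetilde{\mathcal S}_k=1)\Big\{\prod_{R_i\in\mathcal T_k}\frac{R_i}{\hat\pi_i}\Big\}f_k(\mathrm{pa}(R_k))\,(R_k-\hat\pi_k)\Big]=0,\tag{3}$$
where $P_n$ is the empirical law. They then estimate $\theta$ from
$$P_n\Big[\Big\{\prod_{R_i\in\mathcal R}\frac{R_i}{\hat\pi_i}\Big\}\{h(X)-\hat\theta\}\Big]=0.\tag{4}$$
Here $\mathcal R$ is the smallest set that contains the indicators of the arguments of $h$, and contains $\mathcal S_i$ whenever it contains $R_i$.

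We consider saturated score models, since these are correct for every law that the graph allows. For (3) to determine the fit, $f_k$ must then span all functions of the relevant parent configurations. Every such choice gives the same estimator.

**Theorem 5 (Variance of recursive weighting).** *Let $L\ge5$, $m\ge1$ and $K=2L+3m$. There is an mDAG $\mathcal H$ in which every indicator has exactly one valid tree, and the algorithm of Guo and Nabi finds these trees without pruning. For a strictly positive law in $\mathcal M(\mathcal H,\sigma)$, the estimator (3)–(4) of the mean of one variable, with saturated score models, has asymptotic variance at least*
$$64^{-L}\Big(\frac{1-\sigma}{\sigma}\Big)^{m(L-4)}.$$

Take $L=K/4$ and $m=K/6$, for $K=24,36,\dots$. The exponent is then $K^2/24-2K/3$. Comparison with Theorem 4 shows that, for fixed $\sigma$, the worst-case variance of this estimator can be reduced by a factor $\exp\{\Omega(K^2)\}$. A different choice of trees cannot achieve the reduction, because the valid trees are unique.

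## 6 Discussion

Intervention trees guarantee more than identification. They preserve the positivity exponent available to an analyst who knows the mechanism. Odds ratio identification carries no such guarantee, already at in-degree one. A procedure that combines the two will therefore accept graphs whose variance is far larger than the frequency of complete cases suggests.

Our results are worst-case statements for an unrestricted target law. Restrictions on that law, or small parametric models for the scores, may exclude the examples. The minimum distance estimator establishes what is statistically possible, and we make no claim that it can be computed efficiently.

Two quantitative questions remain open. The coefficient of $K^2$ in the worst exponent is located only between $1/4$ and $1$. We also do not know whether the factor $\log K$ in Corollary 3 can be removed.

## Appendix

Appendix A collects two standard reductions and a local error bound. Appendix B proves the results in the order in which they were stated.

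## A Preliminaries

For nonnegative vectors, let $\Delta(f,f')=\sum(f-f')^2/(f+f')$, with $0/0=0$, and let $H^2(f,f')=\sum(\sqrt f-\sqrt{f'})^2$. Then $\Delta\le2H^2$. By the Cauchy–Schwarz inequality, merging cells does not increase $\Delta$, and $\mathrm{TV}^2\le\Delta/2$ for probability vectors.

The following lemma records the two-point and minimum distance arguments (see Le Cam, 1986).

**Lemma 6.**

*(i) Suppose two laws in the model have values of $\theta$ that differ by at least $\gamma$, and observed data laws within total variation $\tau$, where $0<\tau\le1/2$. For $n\le1/(2\tau)$, every estimator errs by at least $\gamma/2$ with probability at least $1/4$ under one of them. Moreover, $V\ge\gamma^2/(32\tau)$.*

*(ii) If the target laws satisfy $\Delta(p,p')\le\Gamma\,\Delta(P,P')$ for all pairs of laws in the model, then $V\le4\cdot3^K\Gamma$.*

**Proof.** (i) The two sample distributions have a common part of mass at least $1-n\tau\ge1/2$. At every sample point, one of the two errors is at least $\gamma/2$, and the squared errors sum to at least $\gamma^2/2$. This gives the first claim and a maximum risk of at least $\gamma^2/8$. Now take $n=\lfloor1/(2\tau)\rfloor\ge1/(4\tau)$.

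(ii) Choose a law in the compact model that minimizes $H(\hat P,P_n)$, and let $\hat\theta$ be its value of $\theta$. Then $H(\hat P,P)\le2H(P_n,P)$. There are $3^K$ observed cells, so
$$\mathbb EH^2(P_n,P)\le\mathbb E\sum_{P>0}(P_n-P)^2/P\le3^K/n.$$
Hence $\mathbb E\Delta(\hat P,P)\le8\cdot3^K/n$. Finally, $(\hat\theta-\theta)^2\le\Delta(\hat p,p)/2\le\Gamma\Delta(\hat P,P)/2$. ∎

By continuity, it suffices to verify the hypothesis of (ii) for strictly positive target laws. Fix two such laws in the model and put $\rho=\Delta(P,P')^{1/2}$. For a function $f$ of $x$, write
$$\|f\|=\Big[\sum_x\{p(x)+p'(x)\}\tanh^2\big(|f(x)|/2\big)\Big]^{1/2}.$$
This quantity is monotone in $|f|$. It is also subadditive, because $\tanh$ is increasing and subadditive on $[0,\infty)$. The identity $\tanh\{\frac12\log(s/s')\}=(s-s')/(s+s')$ gives $\|\log(p/p')\|^2=\Delta(p,p')$.

For an index set $B$, define
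$$\kappa_B(x)=\max_{r:\,r_B=1}\left|\log\frac{P(X_B=x_B,R=r)}{P'(X_B=x_B,R=r)}\right|.$$
By (1), $(p+p')(x_B)\le\sigma^{-K}(P+P')(X_B=x_B,R=r)$ for each such $r$. Bound the maximum of the squared hyperbolic tangents by their sum over $r$. The events $\{X_B=x_B,R=r\}$ are disjoint unions of observed cells, so
$$\|\kappa_B\|\le\sigma^{-K/2}\rho.\tag{5}$$

## B Proofs

### B.1 Proof of Theorem 1

Put $\varepsilon=4L\delta$, so that $\varepsilon\le1/(8L)\le1/16$. For $1\le u,t\le L$, let
$$w_u=\varepsilon^{L-u},\qquad v(u,t)=\begin{cases}\delta,&u\equiv t\pmod 2,\\ 1,&\text{otherwise.}\end{cases}$$

**Step 1: an oscillating sequence.** Set $g_0=5$ and $g_1=3$. For $2\le t\le L$, set
$$g_t=\frac{\sum_{u=1}^t w_uv(u,t)\,g_{u-1}}{\sum_{u=1}^t w_uv(u,t)}.$$
Every $g_t$ lies in $[3,5]$, and
$$\sum_{u=1}^t w_uv(u,t)\Big(\frac{g_{u-1}}{g_t}-1\Big)=0\qquad(2\le t\le L).\tag{6}$$

Measure the weights in the average relative to the weight of $u=t-1$. The term $u=t$ has relative weight $\delta/\varepsilon=1/(4L)$. The terms $u\le t-2$ have total relative weight at most $2\varepsilon\le1/(4L)$. Hence $|g_t-g_{t-2}|\le1/L$. Since $|g_1-g_0|=2$, it follows that
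$$|g_L-g_{L-1}|\ge2-(L-1)/L\ge1.\tag{7}$$

**Step 2: the two laws.** For $t\ge2$, let $Y_t=\bigoplus_{i\in B_t}X_i$. For $u\in\{1,\dots,L\}$ and $j\in\{0,1\}$, let $\mu_{u,j}$ be the uniform law on the points satisfying
$$X_1\equiv u\pmod 2,\qquad Y_t=\mathbb I(t>u)\ \ (2\le t\le L),\qquad\xi=j,$$
and also $X_2=j$ if $a=2$. These laws have disjoint supports, and the blocks are independent under each of them.

For a pattern $r$, let $D(r)$ be the largest $t\in\{1,\dots,L\}$ such that each of $B_2,\dots,B_t$ contains a missing entry. For $c\in C$, set $\pi_c=\sigma$ if $X_1\equiv D\pmod2$, and $\pi_c=1-\sigma$ otherwise. This is a function of $\mathrm{pa}(R_c)$. Write $q(r_C\mid u,D)$ for the resulting product law of $R_C$, and note that
$$q(1\mid u,D)=(1-\sigma)^m\,v(u,D).$$

For $\eta\in\{0,1\}$ and $x$ in the support of $\mu_{u,j}$, define
$$p^\eta(x,r)=\Lambda^{-1}\,w_u\,\mu_{u,j}(x)\,2^{-(K-m)}\,\omega^\eta(x,r)\,q(r_C\mid u,D(r)),$$
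where $\Lambda$ is the normalizing constant and
$$\omega^\eta(x,r)=\begin{cases}g_{u-1}/g_{D(r)},& j=\eta,\ r_{B_1}=0,\ u\le D(r),\\ 1,&\text{otherwise.}\end{cases}$$
All other points $x$ receive mass zero. By symmetry, $\Lambda$ does not depend on $\eta$.

**Step 3: membership in the model.** The weight $\omega^\eta$ does not involve $r_C$. Hence, given $X$ and the other indicators, $R_C$ has law $q$. Given $X$, those other indicators have a law proportional to $\omega^\eta$. By telescoping,
$$\omega^\eta=\prod_{t=1}^L\Big(\frac{g_{t-1}}{g_t}\Big)^{\mathbb I(\xi=\eta,\ u\le t,\ r_{B_1}=0,\ D\ge t)}.$$
The $t$-th factor depends on $r$ only through the blocks $B_1,\dots,B_t$. It depends on $x$ only through $\xi$ and $\mathbb I(u\le t)$. The latter equals $Y_{t+1}$ for $t<L$, and equals one for $t=L$.

Take $i\in B_t$ and consider the probability of $R_i=1$ given $X$ and $R_1,\dots,R_{i-1}$. The first $t-1$ factors cancel. What remains depends on $X$ only through $\xi,Y_{t+1},\dots,Y_L$, so it is a function of $\mathrm{pa}(R_i)$.

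Since $\omega^\eta\in[3/5,5/3]$, the conditional odds lie in $[9/25,25/9]$. The probability therefore lies in $[1/4,3/4]\subseteq[\sigma,1-\sigma]$. At parent configurations of probability zero, set it to $1/2$. Both laws thus belong to the model.

**Step 4: the observed data laws.** The full laws agree unless $r_{B_1}=0$, so fix a pattern with $r_{B_1}=0$. There are three cases.

* *Some entry of $C$ is missing.* The recorded coordinates have the same law under $\mu_{u,0}$ and $\mu_{u,1}$. Exchanging the two values of $j$ shows that $P^0=P^1$ on this pattern.

* *$r_C=1$ and $D(r)=t\ge2$.* For each $j$, the recorded coordinates have the same law under all $\mu_{u,j}$ with $u\le t$. Indeed, $B_1$ is hidden, the recorded entries of $B_2,\dots,B_t$ are independent fair bits, and $Y_s=1$ for $s>t$. Components with $u>t$ are the same in the two laws. The difference $P^1-P^0$ on this pattern is therefore a multiple of the sum in (6), which is zero.

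* *$r_C=1$ and $D(r)=1$.* Only $u=1$ contributes. Summed over all such patterns, the contribution to total variation is at most $\frac23w_1\sigma^m/\Lambda$.

The components with $j\ne\eta$ have unnormalized mass $\sum_uw_u\ge1$, so $\Lambda\ge1$. Hence
$$\mathrm{TV}(P^0,P^1)\le\varepsilon^{L-1}\delta\le\varepsilon^L.$$

**Step 5: the target laws.** Let $\alpha_t$ be the probability that $D=t$ under a uniformly random pattern. Then
$$\alpha_L=(1-2^{-b})^{L-1},\qquad\sum_{t\ge u}\alpha_t=(1-2^{-b})^{u-1}\le2^{L-u}\alpha_L.$$
The gap $p^1(\xi=1)-p^0(\xi=1)$ equals $M/\Lambda$, where
$$M=2^{-a}\sum_{1\le u\le t\le L}\alpha_tw_u\Big(\frac{g_{u-1}}{g_t}-1\Big).$$
By (7), the term $u=t=L$ in the sum has absolute value at least $\alpha_L/5$. The absolute values of the other terms sum to at most
$$\tfrac23\,\alpha_L\sum_{i\ge1}(2\varepsilon)^i\le\tfrac2{21}\,\alpha_L.$$
Thus $|M|\ge2^{-a}\alpha_L/10\ge\alpha_L/40$. Also, $\Lambda\le(1+\frac53)\frac{16}{15}<3$. The gap is therefore at least $\alpha_L/120$ in absolute value. ∎

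### B.2 Proof of Theorem 2

**Part (i).** Apply Theorem 1 with $a=b=1$. Then apply Lemma 6(i) with $h=\xi$, $\gamma=2^{-L}/60$ and $\tau=(4L\delta)^L$. This gives
$$V\ge(16L\delta)^{-L}/115200\ge2^{-17}(16L\delta)^{-L}.$$

**Part (ii).** We give a quantitative version of the log-linear identification argument of Shpitser (2016) and Sadinle and Reiter (2017).

For an index set $J$, let $f_J(x)$ be the probability that $X=x$ and exactly the coordinates in $J$ are missing. For nonempty $J$, consider the interaction
$$I_J(x)=\sum_{W\subseteq J}(-1)^{|J\setminus W|}\log f_W(x).$$
The factor $p(x)$ cancels from this sum. The factor $p(r_k\mid\mathrm{pa}(R_k))$ also cancels, unless every $R_j$ with $j\in J$ is either $R_k$ or a parent of $R_k$. In that case no $X_j$ with $j\in J$ is a parent of $R_k$, because the graph is colluder-free. Hence $I_J$ does not depend on $x_J$, and $I_J=0$ when $|J|>d+1$.

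For two laws as in Appendix A, put $\ell_J=\log(f_J/f'_J)$. We claim that
$$\|\ell_J\|\le3^j\,j!\,\sigma^{-K\max(j,1)/2}\rho,\qquad j=|J|.\tag{8}$$

For $j=0$, this is (5) with $B=\{1,\dots,K\}$. For $J=\{k\}$, let $B$ be the complement of $J$. The ratio $f_J/f_\emptyset$ does not depend on $x_k$, so it equals a ratio of two probabilities of the form $P(X_B=x_B,R=r)$. Thus $|\ell_J|\le|\ell_\emptyset|+2\kappa_B$, and (8) follows from (5).

Now let $j\ge2$. Write $\ell_J=c+s$, where $c=I_J-I'_J$ does not depend on $x_J$, and $|s|\le\sum_{W\subsetneq J}|\ell_W|$. Put $z=\tanh(\ell_J/2)$. The subtraction formula for $\tanh$ gives
$$|z-\tanh(c/2)|\le2\tanh(|s|/2).$$

Fix the coordinates outside $J$, and let $F,F'$ be the sums of $f_J,f'_J$ over $x_J$. These are observed cell probabilities. With weights $f_J+f'_J$, the mean of $z$ is $(F-F')/(F+F')$. Its variance is at most its mean squared deviation from the constant $\tanh(c/2)$. Therefore
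$$\sum_{x_J}(f_J+f'_J)z^2\le\frac{(F-F')^2}{F+F'}+4\sum_{x_J}(f_J+f'_J)\tanh^2(|s|/2).$$

Sum over the remaining coordinates and use $\sigma^K(p+p')\le f_J+f_J'\le p+p'$. This gives $\sigma^K\|\ell_J\|^2\le\rho^2+4\|s\|^2$, and so
$$\|\ell_J\|\le\sigma^{-K/2}\Big(\rho+2\sum_{W\subsetneq J}\|\ell_W\|\Big).$$
The claim (8) follows by induction, because for $j\ge2$,
$$1+2\sum_{i<j}\binom ji3^i\,i!\le1+2\{\exp(1/3)-1\}\,3^jj!\le1+0.8\cdot3^jj!\le3^jj!.$$

Interactions of order above $d+1$ vanish. By Möbius inversion, every $\ell_J$ is therefore a signed sum of at most $3^K$ terms $\ell_W$ with $|W|\le d+1$. Consequently,
$$\Delta(p,p')\le\sum_J\Delta(f_J,f'_J)\le\sum_J\|\ell_J\|^2\le18^K\{3^{d+1}(d+1)!\}^2\sigma^{-(d+1)K}\rho^2.$$
Lemma 6(ii) completes the proof. ∎

### B.3 Proof of Corollary 3

In Theorem 1, take
$$a=2,\qquad b=\lceil\log_2K\rceil,\qquad L=\lfloor K/(2b)\rfloor,\qquad m=K-2-(L-1)b.$$
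For large $K$ we have $L\ge2$, $m\ge K/2$ and $\delta\le3^{-K/2}\le1/(32L^2)$. Also $(1-2^{-b})^{L-1}\ge1-L/K\ge1/2$, so the two values of $\mathbb EX_2$ differ by at least $1/240$. Uniformly in $\sigma\le1/4$,
$$\log\frac{1}{2(4L\delta)^L}\ge\Big(\frac14-o(1)\Big)\frac{K^2}{\log_2K}\,\log\frac{1-\sigma}\sigma.$$
Now apply Lemma 6(i). ∎

### B.4 Proof of Theorem 4

**Lower bound.** Set every score equal to $\sigma$. Compare the uniform laws on the vectors of even and of odd parity, and let $h$ be the parity. Only complete cases distinguish the two laws. Lemma 6(i) therefore applies with $\gamma=1$ and $\tau=\sigma^K$.

**Upper bound.** Fix a valid tree for $R_k$, and let $B$ be the set of indices of $\mathcal T_k\cup\widetilde{\mathcal S}_k$. Then $k\notin B$. Fix $x$, and fix values for the indicator parents of $R_k$ that satisfy $\mathcal S^r_k=1$. For $j\in\{0,1\}$, put
$$Q_j=\sum_r\frac{P(X_B=x_B,R=r)}{\prod_{R_i\in\mathcal T_k}\pi_i(x,r)}.$$
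The sum runs over patterns with the chosen parent values, with $r_B=1$, and with $r_k=j$. These requirements are compatible, since $R_B\cap\mathrm{pa}(R_k)=\mathcal S_k^r$. Each $\pi_i$ in the sum depends on $x$ only through $x_B$, and is evaluated at $\mathcal S_i^r=1$.

Thus $Q_j$ is the probability, under $\mathrm{do}(\mathcal T_k=1)$, of the event consisting of $X_B=x_B$, $R_B=1$, $R_k=j$ and the chosen parent values. By validity, $R_B$ consists of non-descendants of $R_k$ after the intervention. Also, $X_B$ contains every parent of $R_k$ that lies in $X$. The local Markov property gives
$$\pi_k=Q_1/(Q_0+Q_1).\tag{9}$$

Now take two laws as in Appendix A. For a valid tree $\mathbb T$ rooted at $R_k$, define
$$E_{\mathbb T}(x)=\max_{r:\ \mathcal S_k^r=1}\big|\log\{\pi_k(x,r)/\pi'_k(x,r)\}\big|.$$
Every summand in $Q_0$ and $Q_1$ is positive, so (9) yields
$$E_{\mathbb T}\le2\Big(\kappa_B+\sum_{R_i\in\mathcal T_k}E_{\mathbb T_i}\Big),$$
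where the $\mathbb T_i$ are the subtrees.

Number the indicators so that descendants have smaller indices. By (5), subadditivity and induction on $k$, every valid tree for $R_k$ satisfies
$$\|E_{\mathbb T}\|\le2\Big(1+\sum_{i<k}2\cdot3^{i-1}\Big)\sigma^{-K/2}\rho=2\cdot3^{k-1}\sigma^{-K/2}\rho.$$

Finally, $p(x)=P(X=x,R=1)/\prod_k\pi_k(x,1)$. Applying (5) to the numerator gives
$$\|\log(p/p')\|\le\Big(1+\sum_{k=1}^K2\cdot3^{k-1}\Big)\sigma^{-K/2}\rho=3^K\sigma^{-K/2}\rho.$$
Lemma 6(ii) now applies with $\Gamma=9^K\sigma^{-K}$. ∎

### B.5 Proof of Theorem 5

**Step 1: the graph.** There are three groups of variables:

* $Y_1,\dots,Y_{L+1}$, with indicators $A_1,\dots,A_{L+1}$;
* $L-1$ further variables, with indicators $N_1,\dots,N_{L-1}$;
* three blocks $C_0,C_1,C_2$ of $m$ variables each, with subscripts read modulo three.

The parent sets are as follows, with $N_0$ omitted:
$$\begin{aligned}
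\mathrm{pa}(A_t)&=\{N_{t-1},Y_{t+1}\}\cup\{Y_s:s\le t-2\}\cup X_{C_t}&&(1\le t\le L),\\
\mathrm{pa}(N_t)&=\{A_t\}\cup\{Y_s:s\le t\}&&(1\le t<L),\\
\mathrm{pa}(R_c)&=\{Y_1,\dots,Y_L\}&&(c\in C_0\cup C_1\cup C_2),\\
\mathrm{pa}(A_{L+1})&=\emptyset.
\end{aligned}$$

Consider $A_t$ with $t<L$. Every proper descendant other than $A_{t+1}$ has $Y_t$ as a parent, so intervening on it would put $A_t$ in its own pre-selection set. The empty intervention is invalid, because $Y_{t+1}$ is a parent of $A_t$.

By downward induction on $t$, intervening on $A_{t+1}$ alone gives the pre-selection set
$$\{A_1,\dots,A_{t-1},A_{t+1},A_{t+2}\}\cup R_{C_t}\cup R_{C_{t+1}}.$$
This set avoids $A_t$ and its only remaining proper descendant, $N_t$. The tree is therefore valid. The set also avoids $N_{t-1}$, so no selection propagates through $A_t$. Thus $A_t$ has a unique valid tree, and it is the algorithm's initial candidate.

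For every other indicator, the one-node tree is valid and is the tree that the algorithm returns. The indicators $A_L$, $A_{L+1}$ and $R_c$ have no proper descendants, so their trees are also unique.

For the target $\theta=\mathbb EY_1$, the closure $\mathcal R$ consists of all $A_t$ and all $R_c$. The scores of the $N_t$ never enter the estimator.

*The uniqueness clause of Theorem 5 must be narrowed here.* It holds for every indicator whose score enters the estimator, but an $N_t$ can have further valid trees. Since those trees are never used, the variance bound and the remarks after the theorem hold for every choice of valid trees.

**Step 2: the law.** Let all variables be independent. Each $Y_t$ is Bernoulli$(\delta)$, with $\delta$ as in (2), and the remaining variables are fair bits.

Let $A_{L+1}$ be an independent fair bit. Let $A_1,N_1,A_2,\dots,A_L$ be a Markov chain independent of everything else. In this chain $A_1=1$ with probability $3/4$, and each later term repeats its predecessor with probability $3/4$.

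Let $U$ be the number of leading ones in $(Y_1,\dots,Y_L)$. For $c\in C_j$, set $\pi_c=\sigma$ if $U\equiv j\pmod 3$, and $\pi_c=1-\sigma$ otherwise. This law is strictly positive and belongs to the model.

**Step 3: a rare perturbation.** With saturated models, (3) makes each fitted odds a ratio of weighted cell totals. Hence $\hat\theta=\Theta(P_n)$ for a function $\Theta$ that is smooth near $P$.

Let $\dot P$ be a direction of total mass zero, and let $\dot\theta$ be the derivative of $\Theta$ along it. By the delta method and the Cauchy–Schwarz inequality, the asymptotic variance of $\sqrt n(\hat\theta-\theta)$ is at least
$$\dot\theta^2\Big/\sum\dot P^2/P.\tag{10}$$

Let $F$ be the observable event
$$\{A_s=Y_s=1\text{ for all }s\le L-2,\quad R_{C_L}=1,\quad N_{L-1}=A_L=0\},$$
and take $\dot P=P\cdot\mathbb I(F)(1-2A_{L+1})$. This direction erases $Y_{L+1}$ from a fraction of the records in $F$. It has total mass zero, and
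$$\sum\dot P^2/P=P(F)\le\delta^{L-2}.$$

The perturbation changes no cell with $A_L=1$. It also preserves the joint law of all observed coordinates other than $Y_{L+1}$ and $A_{L+1}$. Among the equations used, it therefore acts directly only on those for $A_L$ and $A_{L+1}$. The others can change only through their fitted weights.

**Step 4: propagation.** Let $u_t(x,r)$ be the derivative of the log fitted score of $A_t$ at $N_{t-1}=r$. For $t=1$ it does not depend on $r$. Put $d_t(x)=u_t(x,0)-u_t(x,1)$. Direct differentiation gives
$$u_L(x,1)=0,\qquad u_L(x,0)=d_L(x)=\tfrac34\,\mathbb I(y_1=\dots=y_{L-2}=1).$$

For $3\le t<L$, let $\mathbb E_t$ denote expectation given the parents of $A_t$ in $X$ and the event $R_{C_t\cup C_{t+1}}=1$. Consider the weighted cell totals in (3) for $A_t=1$ and for $A_t=0$. Within them, $N_t$ is independent of $X$ and equals one with probability $3/4$ and $1/4$, respectively. The derivative of the fitted log odds of $A_t$ is thus
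$$-\mathbb E_t\big[\tfrac34u_{t+1}(X,1)+\tfrac14u_{t+1}(X,0)\big]+\mathbb E_t\big[\tfrac14u_{t+1}(X,1)+\tfrac34u_{t+1}(X,0)\big]=\tfrac12\,\mathbb E_td_{t+1}.$$
Multiplying by one minus the true score gives $u_t$. It follows that
$$d_t=\tfrac14\,\mathbb E_td_{t+1},\qquad u_t(\cdot,0)=\tfrac32d_t,\qquad u_t(\cdot,1)=\tfrac12d_t.\tag{11}$$

Suppose $y_1=\dots=y_{t-2}=1$, and compare two cases under $\mathbb E_t$.

* If $Y_{t-1}=0$, then $U\equiv t+1\pmod 3$. The selection event has probability $(1-\sigma)^{2m}\delta$.
* If $(Y_{t-1},Y_t)=(1,0)$, then $U\equiv t+2\pmod 3$. The selection event has probability $(1-\sigma)^{2m}$.

Before selection these cases have probabilities $1-\delta$ and $\delta(1-\delta)$, so after selection they are equally likely. Hence $\mathbb E_tY_{t-1}\ge1/2$.

By (11) and downward induction, for $3\le t\le L$ the functions $u_t$ and $d_t$ are nonnegative and vanish unless $y_1=\dots=y_{t-2}=1$. On that event,
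$$d_t\ge\tfrac34\,8^{t-L}.$$

**Step 5: the effect on the mean.** Under the weights in (4), $X$ has its target law. Each $N_t$ is independent of $X$ and equals one with probability $3/4$. The fitted scores of the $R_c$ do not change. The fitted score of $A_{L+1}$ is a constant factor and cancels from (4). Therefore
$$\dot\theta=-\sum_{t=1}^L\mathbb E\Big[(Y_1-\delta)\big\{\tfrac34u_t(X,1)+\tfrac14u_t(X,0)\big\}\Big].$$

The terms $t=1,2$ vanish, because $u_1$ and $u_2$ do not involve $Y_1$. Every other expectation is nonnegative, by Step 4. For $t=3$, the expression in braces equals $\frac34d_3$. Since $\delta\le1/3$,
$$|\dot\theta|\ge\delta(1-\delta)\,\tfrac9{16}\,8^{3-L}\ge\delta\,8^{-L}.$$
By (10), the asymptotic variance is at least $64^{-L}\delta^{4-L}$, which is the stated bound. ∎
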